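# An Exchange Argument for Participation Constraints in Discontinuous Adverse Selection Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martimort and Stole (2022) characterize the solutions of a control problem with one non-negative state variable, an objective linear in the state, and a surplus that may be discontinuous in the control. Their proof specializes a general theorem of non-smooth optimal control. This paper gives a short direct proof. The surplus is assumed jointly measurable and bounded above, and the problem is assumed to have a finite value. Upper semi-continuity is not needed. The cumulative multiplier is written down as a running essential supremum and verified by a single exchange between two sets of types. Beyond Lebesgue integration, the only tool is the classical measurable selection theorem.

**KEYWORDS.** Type-dependent participation constraints, state constraints, non-smooth optimization, exchange arguments, principal-agent models.

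## 1. INTRODUCTION

In the simplest screening models, one knows in advance which type's participation constraint binds. When outside options vary with type, the binding set becomes part of the solution. Lewis and Sappington (1989) and Maggi and Rodríguez-Clare (1995) studied the patterns that can arise. Jullien (2000) described optimal contracts in smooth environments through a probability measure carried by the binding set. Martimort and Stole (2022, Theorem 1) showed that this description remains necessary and sufficient when the surplus is only upper semi-continuous, as it is in the presence of fixed costs.

The difficult part of their theorem is the existence of the measure. They obtain it from Theorem 3 of Vinter and Zheng (1998), whose conclusions they simplify using limiting normal cones and asymptotic sub-differentials. Other established routes to such multipliers also require substantial machinery. Rockafellar (1972) uses conjugate duality for convex problems. Without convexity, the classical method mixes controls to convexify the problem, applies a separation theorem in a function space, and represents the separating functional by a measure (see Ioffe and Tikhomirov, 1979). Bourdin (2016) gives a detailed proof for smooth data based on Ekeland's principle, weak* compactness and the Riesz representation theorem.

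This paper makes two contributions. First, it proves the theorem of Martimort and Stole without any of these tools. The proof covers every jointly measurable surplus that is bounded above, provided the program has a finite value. It uses one perturbation, which raises the slope of the agent's rent on one set of types and lowers it by the same total amount on another. Second, under the same assumptions, it gives a formula for the smallest cumulative multiplier that supports a given solution.

The ingredients have a long history. Shifting a resource between two uses is the reasoning behind Gibbs's lemma (see Danskin, 1967). Multiplier rules for integral constraints without concavity appear in Zahl (1963), Aumann and Perles (1965), and Wagner and Stone (1974). Shadow prices that move only when an inventory constraint binds are familiar from convex planning in discrete time (Modigliani and Hohn, 1955; Cruise, Gibbens and Zachary, 2013). The sufficiency proof is the usual Lagrangian argument, in the cumulative form used by Jullien (2000). What I add is the direct construction of the multiplier for a continuum of participation constraints, which I have not found in earlier work. As in the original theorem, no monotonicity constraint is imposed on the control. For that different problem, see Toikka (2011) and Augias (2026).

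Section 2 states the theorem and the formula. Section 3 illustrates them. Appendix A translates the optimality conditions into a pointwise maximum, Appendix B proves the results of Section 2, and Appendix C treats the illustration.

## 2. THE THEOREM

Types lie in $\Theta=[\underline\theta,\bar\theta]$ and have a probability density $f$ with distribution function $F$. A rent profile $u:\Theta\to\mathbb R$ is *admissible* if it is absolutely continuous and

$$u(\theta)\ge 0\quad\text{for all }\theta\in\Theta. \tag{2.1}$$

The principal's program is

$$(\mathcal P):\qquad \text{maximize}\quad J(u)=\int_\Theta\big(s(\theta,\dot u(\theta))-u(\theta)f(\theta)\big)\,d\theta\quad\text{over admissible }u.$$

Throughout, the surplus $s:\Theta\times\mathbb R\to[-\infty,\infty)$ is bounded above and $\mathcal L\otimes\mathcal B$-measurable, where $\mathcal L$ and $\mathcal B$ are the Lebesgue and Borel σ-algebras. The value $-\infty$ accommodates restrictions on the control.

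The value of $(\mathcal P)$ is assumed finite, meaning that $J(u)>-\infty$ for some admissible $u$. This is implicit in Martimort and Stole (2022), since the theorem they invoke requires it. It cannot be omitted: if $J\equiv-\infty$, then $u\equiv1$ is trivially optimal and violates (2.3) below.

Given an admissible $\bar u$ with $J(\bar u)$ finite, define for almost every $\theta$

$$
\begin{gathered}
g(\theta,h)=s(\theta,\dot{\bar u}(\theta)+h)-s(\theta,\dot{\bar u}(\theta))+F(\theta)h,\\
a(\theta)=\sup_{h>0}\frac{g(\theta,h)}{h},\qquad b(\theta)=\inf_{h<0}\frac{g(\theta,h)}{h}.
\end{gathered}\tag{2.2}
$$

The functions $a$ and $b$ may take infinite values.

**HEURISTIC APPROACH.** The quantity $g(\theta,h)$ is the principal's gain from changing the slope at $\theta$ by $h$, holding the rent of the highest type fixed. One can read $a(\theta)$ as the most she would pay per unit to raise that slope, and $b(\theta)$ as the least she would accept per unit to lower it.

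Suppose she raises the slope near $x$ and lowers it near $y$ by the same total amount. If $x<y$, rents rise between the two points, so the exchange is feasible. If $x>y$, rents fall between them, but a small exchange is still feasible when participation is slack on $[y,x]$. In both cases optimality should force $a(x)\le b(y)$. The highest bid $a(x)$ among types $x$ below the next binding type is then a natural price at $y$.

The exchange is made small by involving few types, while each type's slope changes by a fixed amount. This is why neither concavity nor continuity matters. Appendix B makes the argument rigorous.

**MAIN RESULT.** Write $\overline{\mathrm{co}}(s)(\theta,\cdot)$ for the concave envelope of $s(\theta,\cdot)$, and $\partial_v$ for the super-differential in the control.

**THEOREM 1** (Martimort and Stole, 2022). *Let $s$ be $\mathcal L\otimes\mathcal B$-measurable and bounded above, and let $(\mathcal P)$ have a finite value. Then $\bar u$ solves $(\mathcal P)$ if and only if it is admissible and there is a Borel probability measure $\mu$ on $\Theta$ such that, with $\gamma(\theta)=\mu([\underline\theta,\theta))$,*

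$$\int_\Theta\bar u\,d\mu=0, \tag{2.3}$$

$$\overline{\mathrm{co}}(s)(\theta,\dot{\bar u}(\theta))=s(\theta,\dot{\bar u}(\theta))\quad\text{for a.e. }\theta, \tag{2.4}$$

$$0\in F(\theta)-\gamma(\theta)+\partial_v\overline{\mathrm{co}}(s)(\theta,\dot{\bar u}(\theta))\quad\text{for a.e. }\theta. \tag{2.5}$$

The original statement also assumes that $s$ is upper semi-continuous in the control and that $f$ is positive and bounded. These assumptions are not used here.

Call any $\gamma$ as in the theorem an *adjoint function* for $\bar u$. By Appendix A, conditions (2.4) and (2.5) together are equivalent to

$$\dot{\bar u}(\theta)\in\arg\max_{v\in\mathbb R}\ s(\theta,v)+(F(\theta)-\gamma(\theta))v\quad\text{for a.e. }\theta. \tag{2.6}$$

When $J(\bar u)$ is finite, (2.6) says that for almost every $\theta$ we have $g(\theta,h)\le\gamma(\theta)h$ for all $h$. Dividing by $h$ turns this into

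$$a(\theta)\le\gamma(\theta)\le b(\theta)\quad\text{for a.e. }\theta. \tag{2.7}$$

Necessity therefore amounts to fitting a suitable distribution function between $a$ and $b$. To describe it, let

$$r(\theta)=\inf\{t\in\Theta:\ t\ge\theta,\ \bar u(t)=0\},\qquad\inf\emptyset=+\infty,$$

be the first binding type at or after $\theta$.

**PROPOSITION 1.** *Under the assumptions of Theorem 1, let $\bar u$ solve $(\mathcal P)$. Its pointwise smallest adjoint function is*

$$
\gamma(\theta)=\begin{cases}\max\Big\{0,\ \operatorname*{ess\,sup}\limits_{\underline\theta\le t<r(\theta)}a(t)\Big\}&\text{if }r(\theta)<+\infty,\\[2mm] 1&\text{otherwise,}\end{cases}\tag{2.8}
$$

*where the essential supremum over an empty interval is $-\infty$.*

## 3. APPLICATIONS

The applications in Martimort and Stole (2022) can be based on the present proof without change. The two examples below show how (2.7) is used.

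### 3.1 Matching the Outside Option under a Fixed Cost

Suppose that any slope above that of the outside option triggers a fixed cost $k\ge0$:

$$s(\theta,v)=m(\theta)v-\tfrac12v^2-k\,\mathbf 1_{\{v>0\}}, \tag{3.1}$$

where $m$ is continuous. Put $\psi=m+F$.

**PROPOSITION 2.** *With the surplus (3.1), $\bar u\equiv0$ solves $(\mathcal P)$ if and only if $0\le\psi\le1+\sqrt{2k}$ on $\Theta$ and $\psi(x)-\psi(y)\le\sqrt{2k}$ whenever $x\le y$.*

Without the fixed cost, holding every type to his outside option requires $\psi$ to be non-decreasing. With it, $\psi$ may fall by as much as $\sqrt{2k}$.

### 3.2 A Singular Multiplier

Take $\Theta=[0,1]$ and $k=0$, and choose $m$ so that $\psi$ is the Cantor function. Then $\bar u\equiv0$ is optimal and $a=b=\psi$. By (2.7), the only multiplier is the Cantor measure.

Thus $\mu$ need not be the sum of an atomic part and an absolutely continuous part. The sufficiency argument in the manuscript version of Martimort and Stole (2022, Appendix B) uses such a decomposition. The argument below applies to every $\mu$.

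## APPENDIX A: NON-SMOOTH OPTIMIZATION

Let $\phi:\mathbb R\to[-\infty,\infty)$ be bounded above, and let $\overline{\mathrm{co}}\,\phi$ be its least upper semi-continuous concave majorant. By definition, $p\in\partial\,\overline{\mathrm{co}}\,\phi(v_0)$ means that $\overline{\mathrm{co}}\,\phi(v)\le\overline{\mathrm{co}}\,\phi(v_0)+p(v-v_0)$ for all $v$.

Fix $v_0,p\in\mathbb R$ and put $\ell(v)=\phi(v_0)+p(v-v_0)$. The point $v_0$ maximizes $\phi(v)-pv$ if and only if $\phi\le\ell$. Since $\ell$ is affine or identically $-\infty$, this holds if and only if $\overline{\mathrm{co}}\,\phi\le\ell$. Since $\ell(v_0)=\phi(v_0)\le\overline{\mathrm{co}}\,\phi(v_0)$, the last inequality is equivalent to

$$\overline{\mathrm{co}}\,\phi(v_0)=\phi(v_0)\quad\text{and}\quad p\in\partial\,\overline{\mathrm{co}}\,\phi(v_0).$$

Taking $\phi=s(\theta,\cdot)$, $v_0=\dot{\bar u}(\theta)$ and $p=\gamma(\theta)-F(\theta)$ shows that (2.4)–(2.5) are equivalent to (2.6).

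## APPENDIX B: PROOF OF THEOREM 1

**PRELIMINARIES.** One classical result is used (von Neumann, 1949; Aumann, 1969; see Castaing and Valadier, 1977, Theorems III.22 and III.23).

> **Measurable selection.** If $G\subseteq\mathbb R\times\mathbb R$ belongs to $\mathcal L\otimes\mathcal B$, then its projection $P$ on the first coordinate is Lebesgue measurable, and there is a Lebesgue measurable $h:P\to\mathbb R$ with $(\theta,h(\theta))\in G$ for all $\theta\in P$.

**NECESSITY.** Let $\bar u$ solve $(\mathcal P)$. Then $J(\bar u)$ is finite, so $s(\theta,\dot{\bar u}(\theta))$ is integrable.

*Step 1: Adding fictitious types.* Working on the whole line removes the need to treat the endpoints separately. Extend $F$ by $0$ to the left of $\Theta$ and by $1$ to the right. Extend $\bar u$ continuously so that it is strictly positive outside $\Theta$. Set $g(\theta,h)=F(\theta)h$ outside $\Theta$, and also on the null set where (2.2) does not define $g$. Define $a$, $b$ and $r$ on all of $\mathbb R$ by the same formulas as before. Then

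$$a=b=0\ \text{ on }(-\infty,\underline\theta),\qquad a=b=1\ \text{ on }(\bar\theta,\infty). \tag{B1}$$

The function $g$ is $\mathcal L\otimes\mathcal B$-measurable. For real $c$, the sets $\{a>c\}$ and $\{b<c\}$ are the projections of

$$\{(\theta,h):h>0,\ g(\theta,h)>ch\}\quad\text{and}\quad\{(\theta,h):h<0,\ g(\theta,h)>ch\}. \tag{B2}$$

Hence $a$ and $b$ are measurable.

Let $w:\mathbb R\to\mathbb R$ be Lipschitz with compact support, and suppose $\bar u+w\ge0$. Integration by parts gives $-\int_\Theta wf=\int_{\mathbb R}F\dot w$. Optimality of $\bar u$ therefore yields

$$\int_{\mathbb R}g(\theta,\dot w(\theta))\,d\theta=J(\bar u+w)-J(\bar u)\le0. \tag{B3}$$

*Step 2: The exchange.* Define

$$\Gamma(\tau)=\operatorname*{ess\,sup}_{t<r(\tau)}a(t),\qquad\tau\in\mathbb R.$$

I claim that for every $\tau$,

$$a\le\Gamma(\tau)\ \text{ a.e. on }(-\infty,\tau),\qquad\Gamma(\tau)\le b\ \text{ a.e. on }(\tau,\infty). \tag{B4}$$

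The first inequality holds because $r(\tau)\ge\tau$. Suppose the second fails. Then, for some real $c<\Gamma(\tau)$, both sets

$$A=\{\theta<r(\tau):a(\theta)>c\},\qquad B=\{\theta>\tau:b(\theta)<c\}$$

have positive measure.

We pass to subsets of $A$ and $B$ of positive measure, keeping their names. First make them disjoint, by shrinking $A$ until its measure is less than that of $B$ and then removing it from $B$. Selection from the sets (B2) now gives a measurable function $h$, positive on $A$ and negative on $B$, with

$$g(\theta,h(\theta))>c\,h(\theta)\quad\text{on }A\cup B. \tag{B5}$$

Shrinking once more, we may assume that $h$ is bounded and that $A$ and $B$ are compact.

The set $K=[\min B,\max A]$ is either empty or a compact subinterval of $(\tau,r(\tau))$, where $\bar u>0$. So we can choose $\delta>0$ with $\delta\le\bar u$ on $K$, $\delta\le\int_Ah$ and $\delta\le-\int_Bh$. Indefinite integrals are continuous, so intersecting with suitable half-lines gives $A'\subseteq A$ and $B'\subseteq B$ with

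$$\int_{A'}h=\delta,\qquad\int_{B'}h=-\delta.$$

Put

$$w(\theta)=\int_{(A'\cup B')\cap(-\infty,\theta)}h(t)\,dt.$$

This function is Lipschitz, has compact support, and satisfies $w\ge-\delta$. It is non-negative to the left of $\min B$, where nothing has yet been subtracted. It is also non-negative to the right of $\max A$, where all of $\delta$ has been added. So $w$ can be negative only on $K$, and there $\bar u\ge\delta$. Thus $\bar u+w\ge0$.

But $g(\theta,0)=0$ and (B5) give

$$\int_{\mathbb R}g(\theta,\dot w(\theta))\,d\theta=\int_{A'\cup B'}g(\theta,h(\theta))\,d\theta>c\int_{A'\cup B'}h=0,$$

which contradicts (B3). This proves (B4).

*Step 3: The multiplier.* The function $\Gamma$ is non-decreasing because $r$ is. By (B1) and (B4), it takes values in $[0,1]$, equals $0$ to the left of $\Theta$, and equals $1$ to the right. Hence there is a probability measure $\mu$ on $\Theta$ with

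$$\gamma(\theta)=\mu([\underline\theta,\theta))=\Gamma(\theta^-)\quad\text{for }\theta\in\Theta.$$

The open set $\{\bar u>0\}$ is a countable union of disjoint open intervals. On each of them $r$ is constant, and so is $\Gamma$. Therefore $\mu(\{\bar u>0\})=0$, which is (2.3).

Finally, apply (B4) to all rational $\tau$. For almost every $\theta$ this gives

$$a(\theta)\le\Gamma(\theta^+),\qquad\Gamma(\theta^-)\le b(\theta).$$

The two one-sided limits agree outside a countable set. So (2.7) holds, and with it (2.4) and (2.5). ∎

**SUFFICIENCY.** Let $\bar u$ be admissible and let $\mu$ satisfy (2.3)–(2.5). Any admissible $u$ satisfies $u(t)=u(\bar\theta)-\int_\Theta\mathbf 1_{\{t<\theta\}}\dot u(\theta)\,d\theta$. Integrate this in $t$, first against $\mu$ and then against $f$. Fubini's theorem gives

$$\int_\Theta u\,d\mu=u(\bar\theta)-\int_\Theta\gamma\,\dot u\,d\theta,\qquad\int_\Theta uf\,d\theta=u(\bar\theta)-\int_\Theta F\,\dot u\,d\theta.$$

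Consequently,

$$J(u)=\int_\Theta\Big(s(\theta,\dot u(\theta))+(F(\theta)-\gamma(\theta))\dot u(\theta)\Big)d\theta-\int_\Theta u\,d\mu.$$

By (2.6), $\bar u$ maximizes the first integral. The second integral is non-negative for every admissible $u$, and by (2.3) it vanishes at $\bar u$. Hence $J(u)\le J(\bar u)$. ∎

**PROOF OF PROPOSITION 1.** By (B1) and the bound $\Gamma\le1$, the right-hand side of (2.8) equals $\Gamma(\theta)$. Let $\gamma'$ be any adjoint function, with measure $\mu'$, and fix $\theta\in\Theta$.

If $r(\theta)=+\infty$, then (2.3) gives $\mu'([\theta,\bar\theta])=0$, so $\gamma'(\theta)=1=\Gamma(\theta)$. Otherwise (2.3) gives $\mu'([\theta,r(\theta)))=0$. By (2.7), for almost every $t\in[\underline\theta,r(\theta))$,

$$a(t)\le\gamma'(t)\le\gamma'(r(\theta))=\gamma'(\theta).$$

Since also $\gamma'\ge0$, we obtain $\gamma'\ge\Gamma$ on $\Theta$. The adjoint function constructed in Step 3 satisfies $\gamma(\theta)=\Gamma(\theta^-)\le\Gamma(\theta)$. It therefore equals $\Gamma$ on $\Theta$ and is the smallest one. ∎

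**REMARKS ON THE HYPOTHESES.** The upper bound on $s$ serves only to make $J$ well defined. Without it, the same proof shows that an admissible $\bar u$ with $J(\bar u)$ finite satisfies (2.3) and (2.6) for some $\mu$ if and only if no admissible profile whose integral exists does better.

The selection theorem is used only in connection with (B2). If $s$ is finite and continuous in the control, it can be dropped: rational $h$ suffice in (2.2), and $h$ can be taken constant on each of $A$ and $B$.

In the discontinuous case, a selection principle is contained in Theorem 1 itself. Let $G\subseteq\Theta\times\mathbb R$ be $\mathcal L\otimes\mathcal B$-measurable with closed sections, and suppose it admits no measurable selection on any set of positive measure. With the upper semi-continuous surplus $s=\mathbf 1_G$, the profile $\bar u\equiv0$ is optimal. Condition (2.6) then forces $\gamma=F$ almost everywhere and forces almost every section of $G$ to be empty. So any proof of the theorem also proves that such a set $G$, if its projection is not null, has a measurable selection on a set of positive measure.

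## APPENDIX C: PROOFS FOR APPLICATIONS

**PROOF OF PROPOSITION 2.** For $\bar u\equiv0$, definition (2.2) gives

$$a=\sup_{h>0}\Big(\psi-\frac h2-\frac kh\Big)=\psi-\sqrt{2k},\qquad b=\inf_{h<0}\Big(\psi-\frac h2\Big)=\psi.$$

Condition (2.3) holds for every $\mu$. Moreover, every non-decreasing function from $\Theta$ to $[0,1]$ agrees almost everywhere with $\mu([\underline\theta,\cdot))$ for some probability measure $\mu$ on $\Theta$. By Theorem 1 and (2.7), $\bar u$ is therefore optimal if and only if some non-decreasing $\gamma:\Theta\to[0,1]$ satisfies

$$\psi-\sqrt{2k}\le\gamma\le\psi\quad\text{a.e.}$$

If such a $\gamma$ exists, the inequalities of the proposition hold for all $x\le y$ in a set of full measure, and hence everywhere by continuity. Conversely, if those inequalities hold, then

$$\gamma(\theta)=\max\Big\{0,\ \max_{\underline\theta\le t\le\theta}\psi(t)-\sqrt{2k}\Big\}$$

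has the required properties. ∎
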